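\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newenvironment{proof}{\paragraph{Proof.}}{\hfill$\square$}

\title{A Short Proof of a Theorem on Optimal Pure Strategies for a Discrete Search Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A Hider picks one of $n$ boxes, and a Searcher inspects boxes one at a time until she finds him. A look in box $i$ takes time $t_i$ and, if he is there, misses him with probability $r_i$. The payoff to the Hider is the expected duration of the search. Assume that $r_1^{k_1}=\cdots=r_n^{k_n}=r\in(0,1)$ for some positive integers $k_1,\ldots,k_n$. Bui, Lidbetter and Lin proved that if $r\ge 1-1/M$, then any mixture of $M$ consistent Gittins search sequences against the Hider's equalizing strategy has the same payoffs as a single search sequence. They gave a lower bound on the number of such sequences, and deduced that the Searcher has an optimal pure strategy if the equalizing strategy is optimal and $r\ge 1-1/n$. We give a short, self-contained proof of all three statements. It evaluates no expected search time, and it replaces the general existence theory for optimal Searcher strategies with one perturbation of the Hider's strategy. A further argument shows that, under the same assumption on $r_1,\ldots,r_n$, the condition $r\ge 1/2$ alone guarantees an optimal pure strategy.
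\end{abstract}

\section{Introduction}

A search plan that can be written down in advance is easier to carry out, and to defend afterwards, than one drawn by lottery. Against an adversary, giving up the lottery usually has a cost. When the search may go on indefinitely, however, a location that is neglected early can be favored later, and a fixed plan can sometimes do as well as any randomized one.

We study this phenomenon in the box search game of \cite{bram}, with general search times. \cite{Ruckle} exhibited an optimal pure strategy for identical boxes with detection probability $1/2$. For the general game with $n$ boxes, \cite{CLG} proved that the Searcher has an optimal strategy mixing at most $n$ sequences, each of which follows an index rule and always breaks ties in the same way. A recent survey is \cite{Lidbetter25}.

General sufficient conditions for an optimal pure strategy were found by \cite{BLL}, under the assumption that suitable powers of the overlook probabilities share a common value $r$. Their main result is their Theorem~10 (we follow the numbering of the arXiv version), restated as Theorem~\ref{thm:main} below. Its proof has three components. Two lemmas expand expected search times as series and compare the expansions. A third lemma splits a geometric series greedily into parts with prescribed sums. Finally, the theorem of \cite{CLG} supplies an optimal mixed strategy to which the lemmas apply. This last component is by far the longest. It introduces an auxiliary game, proves that its set of payoff vectors is closed, relates it to the original game, and then reduces to consistent tie-breaking.

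Our proof dispenses with the first and last components. In place of the series we use a two-line identity, which lets the Searcher play one round of the search deterministically and put off her lottery until afterwards. She then puts it off forever. In place of the theorem of \cite{CLG} we observe that a small perturbation of the Hider's strategy does nothing except select a tie-breaking rule. This gives the case of their theorem that we need in a few lines. The only outside results used in the proof are the separation of a point from a polytope and Carath\'eodory's theorem.

The rule for choosing the next round, namely to take one of largest weight, is not new. It is the greedy rule of \citet[Lemma~9]{BLL} in recursive form, and it was used much earlier for discounted repeated games by \cite{Sorin}; see also \cite{FM}.

Section~\ref{sec:prelim} describes the game and its best responses. Section~\ref{sec:pure} contains the proof of the main theorem. Section~\ref{sec:half}, which that proof does not use, shows that a common value $r\ge 1/2$ suffices for an optimal pure strategy with any number of boxes. Section~\ref{sec:conclusion} concludes.

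\section{Preliminaries} \label{sec:prelim}

We keep to the model and most of the notation of \cite{BLL}.

\subsection{The Search Game}

The Hider chooses a box in $[n]\equiv\{1,\ldots,n\}$, and the Searcher chooses an infinite sequence $\xi$ of boxes. Each search of box $i$ lasts $t_i>0$ time units and, if the Hider is there, detects him with probability $q_i$, independently of other searches. Put $r_i=1-q_i$. As in \cite{BLL}, we assume throughout that
\begin{align}
r_1^{k_1}=\cdots=r_n^{k_n}=r\in(0,1) \label{eq:standing}
\end{align}
for some coprime positive integers $k_1,\ldots,k_n$.

The payoff $u(i,\xi)$ is the expected time that $\xi$ takes to find a Hider in box $i$. It extends linearly to mixed Hider strategies $\mathbf p=(p_1,\ldots,p_n)$ and to countably supported mixed Searcher strategies $\theta$. The value of the game is
\[
V=\sup_{\mathbf p}\inf_{\xi}u(\mathbf p,\xi).
\]
A Hider strategy is {\em optimal} if it attains the supremum, and a Searcher strategy $\theta$ is {\em optimal} if $u(i,\theta)\le V$ for all $i$. Searcher strategies $\theta$ and $\theta'$ are {\em equivalent} if $u(i,\theta)=u(i,\theta')$ for all $i$.

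\subsection{Best Responses and the Equalizing Strategy}

Let $\mathbf p$ have positive entries. We call the $\ell$th search of box $i$ the {\em look} $a=(i,\ell)$, and give it the duration $t_a=t_i$ and the {\em index}
\[
\psi_a=p_iq_ir_i^{\ell-1}/t_i .
\]
Within each box, the indices decrease geometrically to zero. A {\em Gittins search sequence} against $\mathbf p$ always makes a remaining look of largest index, so it lists all the looks in nonincreasing order of index. It reaches $(i,\ell)$ within $O(\ell)$ looks, so its payoffs are finite. It is {\em consistent} if there is a permutation $\sigma$ of $[n]$ such that tied looks always appear in the order given by $\sigma$. We then denote it by $\xi_\sigma$.

The next lemma is due to Blackwell \citep[see][]{Matula} and \cite{Black}. For completeness we prove it, using the pairwise comparison familiar from the scheduling rule of \cite{Smith}.

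\begin{lemma} \label{lem:index}
If $\mathbf p$ has positive entries, then every Gittins search sequence against $\mathbf p$ minimizes $u(\mathbf p,\cdot)$.
\end{lemma}
\begin{proof}
A sequence that omits a look has infinite payoff against $\mathbf p$, so suppose $\xi$ makes every look. Write $b\preceq a$ if $b$ comes no later than $a$ in $\xi$. The Hider is found at look $a$ with probability $t_a\psi_a$, so
\begin{align}
p_i\,u(i,\xi)=\sum_{a\text{ in box }i}\ \sum_{b\preceq a}t_at_b\psi_a. \label{eq:pairs}
\end{align}
Sum over $i$. The terms with $b=a$ do not depend on $\xi$. Each pair of distinct looks $\{a,b\}$ contributes $t_at_b$ times the index of the later one. This is at least $t_at_b\min\{\psi_a,\psi_b\}$, and a Gittins search sequence gives equality for every pair.
\end{proof}

\bigskip

A {\em round} is a finite sequence $s$ that contains each box $i$ exactly $k_i$ times, and $(s)$ denotes its infinite repetition. A round lasts $T=\sum_i k_it_i$ time units and misses the Hider with probability $r$, wherever he is. Hence every infinite concatenation $\xi$ of rounds satisfies
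\begin{align}
0\le u(i,\xi)\le T/(1-r). \label{eq:bound}
\end{align}

The Hider's {\em equalizing strategy} $\mathbf p^*$ takes $p_i^*$ proportional to $t_i/q_i$. Up to a common factor, the index of $(i,\ell)$ is then $r^{(\ell-1)/k_i}$. The looks with index in $(r,1]$ form a round, and the same pattern of indices, scaled by $r$ each time, recurs in $(r^2,r]$, $(r^3,r^2]$, and so on. Thus every consistent Gittins search sequence against $\mathbf p^*$ has the form $(s)$ for some round $s$.

\section{Optimal Pure Strategies} \label{sec:pure}

We need two lemmas. For a round $s$ and a Searcher strategy $\theta$, let $s\theta$ be the strategy that performs $s$ and then follows $\theta$.

\begin{lemma} \label{lem:step}
If $s$ is a round and $\theta$ is a mixture of concatenations of rounds, then for all $i\in[n]$,
\[
u(i,s\theta)=(1-r)\,u(i,(s))+r\,u(i,\theta).
\]
\end{lemma}
\begin{proof}
We have $u(i,s\theta)=\alpha+r\,u(i,\theta)$, where $\alpha$, the expected time spent in the first round, does not depend on $\theta$. Taking $\theta=(s)$ gives $\alpha=(1-r)\,u(i,(s))$.
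\end{proof}

\bigskip

The statement of the second lemma is a special case of the theorem of \cite{CLG}, who do not assume~\eqref{eq:standing}. That assumption is what makes the following short proof possible.

\begin{lemma} \label{lem:mix}
Let $\mathbf p$ be an optimal Hider strategy with positive entries. Then some mixture $\theta$ of at most $n$ consistent Gittins search sequences against $\mathbf p$ has $u(i,\theta)=V$ for all $i\in[n]$.
\end{lemma}
\begin{proof}
For each permutation $\sigma$, let $\mathbf v_\sigma\in\mathbb R^n$ have entries $u(i,\xi_\sigma)-V$. Since $\mathbf p$ is optimal, Lemma~\ref{lem:index} gives $\mathbf p\cdot\mathbf v_\sigma=0$.

Take any $\mathbf y\in\mathbb R^n$, and let $\sigma$ list the boxes in nonincreasing order of $y_i/p_i$. For small $\varepsilon>0$, let $\mathbf p'$ be the Hider strategy proportional to $\mathbf p+\varepsilon\mathbf y$. Up to a common factor, passing from $\mathbf p$ to $\mathbf p'$ multiplies the indices of box $i$ by $1+\varepsilon y_i/p_i$. Looks that were tied are therefore still correctly ordered by $\sigma$. Looks that were not tied keep their order if $\varepsilon$ is small enough: by~\eqref{eq:standing}, the indices lie in finitely many geometric progressions of ratio $r$, so the ratios of unequal indices are bounded away from $1$. Thus $\xi_\sigma$ is also a Gittins search sequence against $\mathbf p'$, and Lemma~\ref{lem:index} gives $u(\mathbf p',\xi_\sigma)\le V$. In other words $(\mathbf p+\varepsilon\mathbf y)\cdot\mathbf v_\sigma\le0$, so $\mathbf y\cdot\mathbf v_\sigma\le 0$.

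As $\mathbf y$ was arbitrary, no hyperplane strictly separates $\mathbf 0$ from the finitely many points $\mathbf v_\sigma$, so $\mathbf 0$ lies in their convex hull. These points lie in the $(n-1)$-dimensional space orthogonal to $\mathbf p$. By Carath\'eodory's theorem, $\mathbf 0$ is a convex combination of at most $n$ of them, and its coefficients define $\theta$.
\end{proof}

\bigskip

We can now prove the main theorem.

\begin{theorem}[Theorem 10 of \cite{BLL}] \label{thm:main}
Let $\theta$ be a Searcher strategy whose support consists of $M$ distinct consistent Gittins search sequences $\xi_1,\ldots,\xi_M$ against $\mathbf p^*$, and suppose that $r\ge1-1/M$.
\begin{enumerate}[(i)]
\item Some search sequence $\xi^*$ is equivalent to $\theta$.
\item If $r^d\ge1-\min_j\theta(\xi_j)$ for a positive integer $d$, then at least $M^d$ distinct search sequences are equivalent to $\theta$.
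\end{enumerate}
Moreover, with no reference to $\theta$ or $M$, the following holds.
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item If $\mathbf p^*$ is optimal and $r\ge1-1/n$, then the Searcher has an optimal pure strategy.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\xi_j=(s_j)$, and identify each probability vector $\lambda$ on $[M]$ with the corresponding mixture of $\xi_1,\ldots,\xi_M$. Call $j$ {\em available} if $\lambda_j\ge1-r$. Some $j$ is always available, because $\max_j\lambda_j\ge1/M\ge1-r$. For such a $j$ we can write
\[
\lambda=(1-r)\,\delta_j+r\,\lambda',
\]
where $\delta_j$ is the unit mass at $j$ and $\lambda'$ is again a probability vector. By Lemma~\ref{lem:step}, $\lambda$ is equivalent to $s_j\lambda'$.

For part (i), start from $\lambda=\theta$ and repeat this step indefinitely, choosing $x_1,x_2,\ldots\in[M]$ in turn. Let $\xi^*=s_{x_1}s_{x_2}\cdots$. By Lemma~\ref{lem:step}, prefixing the same round to two strategies multiplies the difference of their payoffs by $r$. So after $K$ steps, $\theta$ is equivalent to $s_{x_1}\cdots s_{x_K}$ followed by a mixture of $\xi_1,\ldots,\xi_M$. This strategy shares its first $K$ rounds with $\xi^*$, and~\eqref{eq:bound} gives
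\[
|u(i,\theta)-u(i,\xi^*)|\le r^K\,T/(1-r).
\]
Letting $K\to\infty$ proves (i).

For part (ii), suppose every entry of $\lambda$ is at least $1-r^d$, where $d\ge1$. Then every $j$ is available, and whichever is chosen, every entry of $\lambda'$ is at least $(r-r^d)/r=1-r^{d-1}$. Hence $x_1,\ldots,x_d$ may be chosen freely. The rounds $s_j$ are distinct and of equal length, so the $M^d$ choices give distinct sequences.

For part (iii), Lemma~\ref{lem:mix} gives an optimal mixture of $M\le n$ consistent Gittins search sequences against $\mathbf p^*$. Since $r\ge1-1/n\ge1-1/M$, part (i) applies to it.
\end{proof}

\begin{example}
In Example~14 of \cite{BLL}, $r=0.8$ and an optimal mixture gives weights $0.2$, $0.288$ and $0.512$ to three sequences $(s_1)$, $(s_2)$ and $(s_3)$. Choosing $j=1,2,2$ in turn changes the weights as follows:
\[
(0.2,\,0.288,\,0.512)\to(0,\,0.36,\,0.64)\to(0,\,0.2,\,0.8)\to(0,\,0,\,1).
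\]
No lottery is left, and we recover their optimal sequence $s_1s_2s_2(s_3)$.
\end{example}

\section{The Case of \texorpdfstring{$r\ge1/2$}{r at least 1/2}} \label{sec:half}

The proof of Theorem~\ref{thm:main} uses only rounds that appear in the given mixture. If the Searcher may break ties in new ways, the threshold on $r$ no longer depends on $M$ or $n$. The reason is visible in~\eqref{eq:pairs}. When boxes $i$ and $j$ tie at index $z$, the one searched later is charged $t_it_jz$, whichever box it is. Tie-breaking therefore only transfers cost between boxes, and transfers around a cycle cancel.

The next lemma has two antecedents. One is the criterion of \cite{Kakeya} that the subsums of a convergent positive series fill an interval if no term exceeds the sum of the later ones. The other is the result of \citet[Corollary~1.3]{AFS} that a zonotope is covered by its half-size copies at its vertices. We argue directly, using the standard cancellation of cycles in a network flow.

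\begin{lemma} \label{lem:half}
Suppose $r\ge1/2$ and $\mathbf p$ has positive entries. Then every finite mixture $\theta$ of Gittins search sequences against $\mathbf p$ is equivalent to a single Gittins search sequence against $\mathbf p$.
\end{lemma}
\begin{proof}
Let $z_1>z_2>\cdots$ be the distinct values of the indices. Put $c_{ij}(m)=t_it_jz_m/2$ if $i\ne j$ and both boxes have a look of index $z_m$, and $c_{ij}(m)=0$ otherwise. Let $R_{ij}(m)=\sum_{h\ge m}c_{ij}(h)$, which is the tail of a convergent series. By~\eqref{eq:standing}, two boxes that tie at $z$ also tie at $rz,r^2z,\ldots$, so
\begin{align}
R_{ij}(m+1)\ge\frac{r}{1-r}\,c_{ij}(m)\ge c_{ij}(m). \label{eq:tail}
\end{align}

A Gittins search sequence $\xi$ is specified by arbitrary permutations $\sigma_1,\sigma_2,\ldots$ of $[n]$, where $\sigma_m$ orders the looks of index $z_m$. Let $e_{ij}(\sigma)$ be $1$ if $j$ precedes $i$ in $\sigma$, $-1$ if $i$ precedes $j$, and $0$ if $i=j$. In~\eqref{eq:pairs}, only the contributions of tied pairs depend on the permutations, and a tie with box $j$ at $z_m$ contributes $(1+e_{ij}(\sigma_m))\,c_{ij}(m)$. Hence
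\[
p_i\,u(i,\xi)=A_i+\sum_{j=1}^nF_{ij}(\xi),\qquad\text{where } F_{ij}(\xi)=\sum_{m\ge1}e_{ij}(\sigma_m)\,c_{ij}(m)
\]
and $A_i$ does not depend on $\xi$. It therefore suffices to find $\xi^*$ such that $F(\xi^*)$ has the same row sums as the matrix $f(1)=\sum_\xi\theta(\xi)F(\xi)$. This matrix is antisymmetric and satisfies $|f_{ij}(1)|\le R_{ij}(1)$.

We choose $\sigma_1,\sigma_2,\ldots$ recursively. Suppose $f(m)$ is antisymmetric and $|f_{ij}(m)|\le R_{ij}(m)$ for all $i,j$. Draw an arc from $j$ to $i$ whenever entry $(i,j)$ is positive. If there is a directed cycle, subtract the smallest entry on it from all the entries on it, and add the same amount to the transposed entries. This preserves antisymmetry and the row sums, increases no absolute value, and removes an arc without creating one. After finitely many such steps we reach a matrix $g$ with no directed cycle. We can then choose $\sigma_m$ so that $j$ precedes $i$ whenever $g_{ij}>0$. Put
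\[
f_{ij}(m+1)=g_{ij}-e_{ij}(\sigma_m)\,c_{ij}(m).
\]
This matrix is antisymmetric. Since $g_{ij}=e_{ij}(\sigma_m)|g_{ij}|$, inequality~\eqref{eq:tail} gives
\[
|f_{ij}(m+1)|=\bigl||g_{ij}|-c_{ij}(m)\bigr|\le\max\{R_{ij}(m)-c_{ij}(m),\,c_{ij}(m)\}=R_{ij}(m+1),
\]
so the recursion continues.

Let $\xi^*$ be the sequence specified by these permutations. For all $i$ and $m$,
\[
\sum_{j}f_{ij}(1)=\sum_{j}\sum_{h\le m}e_{ij}(\sigma_h)\,c_{ij}(h)+\sum_{j}f_{ij}(m+1).
\]
As $m\to\infty$, we have $R_{ij}(m+1)\to0$, so the right-hand side tends to $\sum_jF_{ij}(\xi^*)$.
\end{proof}

\bigskip

To apply the lemma when $\mathbf p^*$ is not optimal, we use one known fact: if all $q_i\in(0,1)$, then the Hider has an optimal strategy, and every such strategy has positive entries. See \citet[Sections~2 and~3.1 of the arXiv version]{CLG}, where this is established before, and independently of, the existence of optimal Searcher strategies.

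\begin{theorem} \label{thm:half}
If~\eqref{eq:standing} holds with $r\ge1/2$, then the Searcher has an optimal pure strategy.
\end{theorem}
\begin{proof}
Let $\mathbf p$ be an optimal Hider strategy. Lemma~\ref{lem:mix} gives an optimal finite mixture of Gittins search sequences against $\mathbf p$, and Lemma~\ref{lem:half} replaces it with an equivalent search sequence.
\end{proof}

\bigskip

The case $n=2$ of Theorem~\ref{thm:half} is Theorem~18 of \cite{BLL}, and the case of identical boxes is in their Corollary~12. The constant $1/2$ cannot be lowered for any $n\ge2$: by their Corollary~17, there is no optimal pure strategy for identical boxes with overlook probability below $1/2$.

\section{Conclusion} \label{sec:conclusion}

Theorem~\ref{thm:main} rests on two consequences of assumption~\eqref{eq:standing}. A round misses the Hider with the same probability in every box, which allows a lottery to be postponed when $r$ is large enough. The ratios of unequal indices are bounded away from $1$, which allows an optimal mixture to be found by perturbing the Hider's strategy.

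Theorem~\ref{thm:half} identifies $1/2$ as the best threshold on $r$ that works for all instances satisfying~\eqref{eq:standing}. Below it, the two-box results of \cite{BLL} show that the existence of an optimal pure strategy depends on the search times and need not be monotone in $r$. It would be interesting to characterize the instances with $r<1/2$ that have one.

\end{document}
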